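# Efficient Online Learning of Mixtures of Linear Regressions with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $K$ linear regressions with noise level $\sigma$ can be learned under any covariate distribution from a number of samples logarithmic in $1/\sigma$, provided that exponential time is allowed. Known efficient algorithms either restrict the covariates, usually to be Gaussian, or pay polynomially in $1/\sigma$. We show that, for every fixed $K$, neither concession is needed. We give an algorithm that runs in time polynomial in the dimension $d$, the horizon $T$ and $\log(1/\sigma)$, and predicts the conditional law of the response with cumulative squared total variation error $\mathrm{poly}(d,\log(T/\sigma))$. The covariates may be chosen by an adaptive adversary, the noise level is unknown, and we assume no separation between components and no lower bound on their weights. For independent samples from any covariate distribution, this gives error $\varepsilon$ from $\widetilde O(\mathrm{poly}(d,\log(1/\sigma))/\varepsilon^2)$ examples. The analysis rests on a comparison between total variation and moments of Gaussian mixtures whose constant does not depend on the distances between the means.

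## 1 Introduction

In a mixture of linear regressions, the response to a covariate $x\in\mathbb R^d$ is $y=\langle a_i,x\rangle+\sigma\zeta$, where $\zeta$ is standard Gaussian and the index $i\in[K]$ is random and unobserved (De Veaux, 1989). The model describes the law of $y$ given $x$ and places no restriction on $x$. Statistically, none is required. For covariates and slopes in the unit ball, Bayesian averaging over a net of parameters predicts the conditional laws with cumulative Kullback–Leibler error $O(Kd\log(KT/\sigma))$ on any sequence of $T$ covariates.

The net has exponential size, and fitting the model directly is NP-hard even with two noiseless components (Yi et al., 2014). Efficient algorithms have therefore concentrated on Gaussian covariates, for which Cao et al. (2026) recently obtained polynomial time at every noise level. For general covariates one can regress powers of $y$ on polynomials in $x$ (Chaganty and Liang, 2013). These responses fluctuate at scale one, however, while the conditional means must be located to within $\sigma$. The cost of this approach is polynomial in $1/\sigma$, and so exponential in the precision of the data. We are led to ask: can mixtures of a fixed number of linear regressions be learned in polynomial time, at high signal-to-noise ratio, without any distributional assumption on the covariates? We show that they can.

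**Contributions.** For each fixed $K$, we give an algorithm with running time $\mathrm{poly}(d,T,\log(1/\sigma))$ that achieves:

- cumulative squared total variation error $\mathrm{poly}(d,\log(T/\sigma))$ against adaptively chosen covariates (Theorem 7);
- the parametric rate, up to logarithms, under every covariate distribution (Corollary 8);
- log-loss regret $\mathrm{poly}(d,\log(T/\sigma))\sqrt T$ against the true model (Corollary 9).

We know of no published polynomial-time algorithm with any of these guarantees. We also show that the cumulative error must grow with $\log(1/\sigma)$, and that the exponent in the running time must grow with $K$ unless sparse parities with noise are easy. Our exponent is $2^{O(K)}$. The learner is improper: each prediction is a mixture of $K$ Gaussians, but its means need not be linear in $x$.

**Mixtures of Linear Regressions.** For Gaussian covariates, a series of works improved the dependence on $K$ (Li and Liang, 2018; Chen et al., 2020; Diakonikolas and Kane, 2020). For learning in total variation, Diakonikolas and Kane (2025) use $\mathrm{poly}(d,K)(1/\varepsilon)^{O(\sigma^{-2})}$ samples, and Cao et al. (2026) remove the dependence on $\sigma$. Our loss and noise model are theirs; we give up their polynomial dependence on $K$ in exchange for arbitrary covariates. Outside the Gaussian case, Chaganty and Liang (2013) recover the parameters when the slopes and the polynomial features are well conditioned, and Sedghi et al. (2016) assume a known covariate density. Vidal et al. (2003) identify noiseless switched systems algebraically from sufficiently rich data. Pal et al. (2022) study list prediction without a generative model.

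**The Method of Moments.** Moitra and Valiant (2010) learn mixtures of a fixed number of Gaussians from moments. They handle widely different scales by clustering the sample and recursing. This is unavailable to us, because each covariate produces a different mixture from which we see one draw. Wu and Yang (2020) and Doss et al. (2023) use polynomial interpolation to compare moments with statistical distances for mixtures with bounded means. We also interpolate, but measure moments in a norm adapted to the mixture, which removes the bound on the means.

**Online Regression and Volume Arguments.** Our base algorithm is a ridge regression that abstains when uncertain, as in Strehl and Littman (2007), and we use the determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). Weighting one regression by a variance bound learned from another is due to Zhou et al. (2021); our weights are matrices, and our variance regression supplies its own weights. Charging costly rounds to the volume of a set of candidate parameters is the cutting-plane argument of Maass and Turán (1994). Block and Simchowitz (2022) apply it over polynomial features to obtain polylogarithmic mistake bounds for smoothed classification. To combine predictors we use Scheffé sets (Devroye and Lugosi, 2001) and experts indexed by their starting times (Hazan and Seshadhri, 2009).

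Section 2 defines the problem, and Section 3 presents our two main tools. Section 4 treats mixtures with known noise level and no rare components. Section 5 removes both assumptions, and Section 6 gives consequences and limitations. Complete proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal B^d$ be the Euclidean unit ball. The unknowns are a probability vector $w\in\mathbb R^K$, slopes $a_1,\dots,a_K\in\mathcal B^d$, and a noise level $\sigma\in[\sigma_0,1]$. The learner knows $K$, $T$ and $\sigma_0>0$. In round $t$, an adversary who sees the past chooses $x_t\in\mathcal B^d$. The learner outputs a density $q_t$ and then observes a fresh draw $y_t$ from
$$p_t=p(\cdot\mid x_t)=\sum_{i=1}^K w_i\,\mathcal N(\langle a_i,x_t\rangle,\sigma^2).$$
We measure performance by
$$\mathrm{Reg}_T=\sum_{t=1}^T \mathrm{TV}(p_t,q_t)^2,\qquad\text{and write}\quad L=\log(edT/\sigma_0).$$

**Remark (Scaling).** The normalizations enter only through $L$. After rescaling, any other bounds on the covariates, slopes and noise appear logarithmically. Intercepts are handled by adding a constant coordinate.

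Set $D=2^{2K-1}$, $r=D+1$ and $v(y)=(1,y,\dots,y^D)^\top$. For a density $p$, define
$$m(p)=\mathbb E_p\,v(y),\qquad H(p)=\mathbb E_p\,v(y)v(y)^\top .$$
As observed by Chaganty and Liang (2013), the conditional moments are linear in a lifted parameter. Let $\bar x=(x,1)$ and $\theta^\star_j=\sum_i w_i\,\mathbb E\,(a_i,\sigma\zeta)^{\otimes j}$. Then $\mathbb E[y^j\mid x]=\langle\theta_j^\star,\bar x^{\otimes j}\rangle$. We collect these tensors into $\theta^\star=(\theta^\star_0,\dots,\theta^\star_{2D})\in\mathbb R^N$, where $N\le 2(d+1)^{4^K}$. For any $\theta\in\mathbb R^N$, let
$$H_\theta(x)=\big(\langle\theta_{j+l},\bar x^{\otimes(j+l)}\rangle\big)_{0\le j,l\le D},$$
and let $m_\theta(x)$ be its first column. Both are linear in $\theta$. At $\theta=\theta^\star$ they equal $H(p(\cdot\mid x))$ and $m(p(\cdot\mid x))$.

**Lemma 1.** *There is a constant $b\ge2$, depending only on $K$, such that the following hold for all $x\in\mathcal B^d$, with $p=p(\cdot\mid x)$ and $\lambda=\sigma_0^{2D}/b$.*

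1. *$\|\theta^\star\|\le b$, and $\|H_\theta(x)\|_F\le b\|\theta\|$ for every $\theta$.*
2. *$\lambda I\preceq H(p)\preceq b^2I$.*
3. *If every nonzero weight is at least $\tau$, then $\mathbb E_p\big[(v(y)^\top H(p)^{-1}v(y))^2\big]\le b/\tau$.*

**Notation.** We write $\|z\|_A^2=z^\top Az$. The symbol $\lesssim$ hides a factor depending only on $K$. Running times count real arithmetic operations, comparisons, elementary functions, and uniform or Gaussian draws.

## 3 Two Technical Tools

The first tool says which norm on moments controls total variation. The second is a least squares bound that we apply twice, once to learn this norm and once to learn the moments in it.

### 3.1 A Scale-Free Moment Comparison

**Lemma 2.** *Let $p$ and $q$ each be a mixture of at most $K$ Gaussians on $\mathbb R$, where all components of both have the same positive variance. Then*
$$\mathrm{TV}(p,q)\lesssim\|m(p)-m(q)\|_{H(p)^{-1}}.$$

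The constant does not depend on the means, the weights or the variance. Moreover, $\mathbb E_p\|v(y)\|^2_{H(p)^{-1}}=r$. Thus, in this norm, a single response estimates the moments with bounded variance, however small $\sigma$ is.

*Proof Sketch.* Rescale to unit variance. The total variation is the integral of a smooth function against the difference of the mixing measures. It suffices to interpolate this function at the $2K$ means by a polynomial that stays bounded near each of them. Lagrange interpolation can fail to do so when the gaps have very different sizes. We instead treat each cluster of means separately, and place zeros at the other means with multiplicities that double as we move outward. Each zero then cancels the growth of all earlier factors. See Appendix A. ∎

### 3.2 An Abstract Least Squares Bound

Let $X_t$ be linear maps from $\mathbb R^N$ to a Euclidean space, and let $Z_t$ be vectors in that space. The *ridge regression* on the pairs $(X_t,Z_t)$ maintains
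$$V_t=I+\sum_{s<t}X_s^\top X_s,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}X_s^\top Z_s .$$
Let $\gamma_t=\operatorname{tr}(X_tV_t^{-1}X_t^\top)$, and set $\Gamma=N\log(1+Tb^2/\lambda^2)$. Note that $1\le\Gamma\lesssim NL$.

**Lemma 3.** *Let $(\mathcal F_t)$ be a filtration such that $X_t$ is $\mathcal F_t$-measurable and $Z_t$ is $\mathcal F_{t+1}$-measurable. Suppose that $\|\theta^\star\|\le b$ and that, for all $t\le T$,*
$$\|X_t\|_{\rm op}\le b/\lambda,\qquad\mathbb E[Z_t\mid\mathcal F_t]=X_t\theta^\star,\qquad\mathbb E[\|Z_t\|^2\mid\mathcal F_t]\le\nu.$$
*Then:*

1. *$\sum_t\min(1,\gamma_t)\le2\Gamma$.*
2. *With probability at least $1/2$, $\|\hat\theta_t-\theta^\star\|_{V_t}^2\le2(b^2+\nu\Gamma)$ for all $t\le T+1$.*
3. *$\mathbb E\sum_t\min\big(1,\|X_t(\hat\theta_t-\theta^\star)\|^2\big)\le2\Gamma+2(b^2+\nu\Gamma)$.*

This is a version of the usual potential argument that needs only second moments. We prove it in Appendix A.

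## 4 Warmup with Balanced Mixtures

In this section, $\sigma$ is known and every nonzero weight is at least $\tau$. If we knew $H(p_t)$ up to a constant factor, we could whiten $v(y_t)$ by it and finish with Lemmas 2 and 3. The difficulty is that $H(p_t)$ is itself made of the moments we want to learn.

Algorithm 1 resolves this by working with an upper bound $A\succeq H(p_t)$, which we call an *envelope*. Whitening by any envelope keeps the variance under control. If the current estimate of $H(p_t)$ is accurate relative to $A$, then either $A$ is nearly tight or the estimate yields a smaller envelope. If accuracy cannot be certified, the round is informative and the algorithm abstains.

Let $\mathrm{Fit}_s(A,\hat m)$ return a mixture $q$ of $K$ Gaussians, with means in $[-1,1]$ and variance $s^2$, that minimizes $\|m(q)-\hat m\|_{A^{-1}}$ to within an additive $1/T$.

> **Algorithm 1: Moment Regression with Envelopes** (parameters $\tau,s$)
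>
> Set $\eta=1/(8r)$ and $\beta^2=2(b^2+b\Gamma/\tau)$. Maintain a *coarse* ridge regression with state $(V,\hat\theta)$ and a *fine* ridge regression with estimate $\tilde\theta$. On receiving $x$, set $A=b^2I$ and repeat the following steps until a prediction or abstention is made.
>
> 1. Let $X$ be the map $\theta\mapsto A^{-1/2}H_\theta(x)A^{-1/2}$, with the Frobenius norm on its range. If $\beta^2\operatorname{tr}(XV^{-1}X^\top)>\eta^2$, **abstain**. When $y$ arrives, add the pair $\big(X,\;A^{-1/2}v(y)v(y)^\top A^{-1/2}\big)$ to the coarse regression.
> 2. Otherwise let $A'=H_{\hat\theta}(x)+\eta A$. If $A'\succeq A/2$, **predict** $\mathrm{Fit}_s(A,m_{\tilde\theta}(x))$. When $y$ arrives, add the pair $\big(\theta\mapsto A^{-1/2}m_\theta(x),\;A^{-1/2}v(y)\big)$ to the fine regression.
> 3. Otherwise, if $A'\succeq\lambda I$ and $\det A'\le\frac23\det A$, set $A\gets A'$. If either test is violated, **abstain** without updating.

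We say that the algorithm *fails* when an update leaves $\|\hat\theta-\theta^\star\|_V>\beta$. For later use, we allow it to be consulted on only some of the rounds.

**Proposition 4.** *Suppose that $s=\sigma$ and every nonzero weight is at least $\tau$. Let $(\mathcal F_t)$ be a filtration such that the past, $x_t$, and the decision to consult Algorithm 1 in round $t$ are $\mathcal F_t$-measurable, and $y_t\sim p_t$ given $\mathcal F_t$. Suppose the algorithm is not consulted after it fails. There is a number $1\le Q\lesssim(NL)^2$, independent of $\tau$ and of the mixture, such that:*

1. *the algorithm fails with probability at most $1/2$;*
2. *it abstains at most $Q/\tau$ times;*
3. *the sum of $\mathrm{TV}(p_t,q_t)^2$ over its predictions has expectation at most $Q$.*

**Computational Efficiency.** On any input, Step 3 keeps $A\succeq\lambda I$ and reduces $\det A$ by a constant factor, so the loop ends after $\lesssim L$ iterations. The regressions depend on $A$ only through $A^{-1}$. The routine $\mathrm{Fit}$ involves a constant number of variables and takes $\lesssim L$ operations (Appendix B). A round therefore costs $\mathrm{poly}(N,L)$.

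*Proof Sketch of Proposition 4.* Until failure, every $A$ in the loop is an envelope, and a prediction is made only when $A\preceq4H(p_t)$. Each abstention multiplies $\det V$ by at least $1+\eta^2/\beta^2$, which bounds their number. The responses of the fine regression have second moment at most $r$, whatever the weights. Lemmas 2 and 3 then bound the prediction error. See Appendix B. ∎

**Lower Bound.** Dependence on $\log(1/\sigma)$ cannot be avoided, even with one component and unlimited computation.

**Proposition 5.** *Let $K=1$ and let $\sigma\le1/\sqrt d$ be known. For every learner there are a slope and a covariate sequence for which*
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac19\min\Big(T,\;d\,\big\lfloor\log_{100}\big(1/(\sigma\sqrt d)\big)\big\rfloor\Big).$$

## 5 Beyond Balanced Mixtures

Proposition 4 requires knowledge of $\sigma$, permits failure with constant probability, and pays for the smallest weight. The last of these is the most serious. A rare component far from the others barely affects total variation, yet it can dominate $H(p_t)$ in some direction. We address all three issues by running many copies of Algorithm 1 and choosing among them online.

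### 5.1 Tracking in Total Variation

Bayesian averaging competes in Kullback–Leibler divergence, which can be much larger than squared total variation. We use pairwise tests instead.

**Lemma 6.** *Suppose that in each round $t$, each of $M$ experts $e$ announces a mixture $q_t^e$ of at most $K$ Gaussians before $y_t$ is drawn. There is a randomized learner that plays one of these mixtures in each round, runs in time $\mathrm{poly}(M,T)$, and has the following property. Let $e_1,\dots,e_T$ be any sequence of experts, possibly chosen in hindsight. Let $S$ be its number of maximal constant stretches, and let $R=\sum_t\mathrm{TV}(p_t,q_t^{e_t})^2$. Then*
$$\mathbb E\,\mathrm{Reg}_T\lesssim(1+\log(MT))^2\;\mathbb E[S+R].$$

### 5.2 Arbitrary Weights and Unknown Noise

> **Algorithm 2: Cascades of Moment Regressions**
>
> Create one expert for each choice of:
> - a noise level $s\in[\sigma_0,1]$ that is an integer power of $1+T^{-2}$;
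> - a number of levels $k\in[K]$;
> - powers of two $\tau_1,\dots,\tau_k\in[1/(2KT),1]$;
> - starting times $t_1,\dots,t_k\in[T]$.
>
> Level $j$ of the expert is a copy of Algorithm 1 with parameters $(\tau_j,s)$. Before round $t_j$, it abstains and ignores the data. In each round, the expert consults levels $k,k-1,\dots,1$ until one predicts, and announces that prediction. If all abstain, it announces $\mathcal N(0,1)$. Only the consulted levels receive the response.
>
> Combine the experts using Lemma 6.

**Theorem 7.** *Fix $K$. Algorithm 2 runs in time $\mathrm{poly}(d,T,\log(1/\sigma_0))$. For all weights, all slopes in $\mathcal B^d$, all $\sigma\in[\sigma_0,1]$, and every adaptive adversary,*
$$\mathbb E\,\mathrm{Reg}_T\lesssim (d+1)^{(2K+2)4^K}\,\log^{2K+4}\!\big(edT/\sigma_0\big).$$

*Proof Sketch.* Order the weights decreasingly. Level $j$ is responsible for the $j$ heaviest components, with $\tau_j\approx w_j$, and regards the others as outliers. One run of level $j+1$ abstains about $Q/w_{j+1}$ times. Among those rounds, only about $KQ$ responses come from components beyond $j$, so the weight cancels. An ideal cascade restarts a level whenever it receives an outlier or fails. It makes $Q^{O(K)}$ restarts in expectation, and between restarts it agrees with one of our experts. The learner cannot observe the restart times, but Lemma 6 does not require them. See Appendix C. ∎

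## 6 Consequences and Limitations

Write $\mathcal R_T$ for the bound of Theorem 7, including its constant. The results of this section are proved in Appendix D.

### 6.1 Batch Learning and Log Loss

**Corollary 8.** *Fix $K$. Given $n$ independent examples whose covariates follow any distribution $\mathcal D$ on $\mathcal B^d$, one can compute in time $\mathrm{poly}(d,n,\log(1/\sigma_0))$ a conditional density $q$, which can be evaluated and sampled in polynomial time, such that*
$$\mathbb E\,\mathbb E_{x\sim\mathcal D}\,\mathrm{TV}\big(p(\cdot\mid x),q(\cdot\mid x)\big)^2\le\mathcal R_n/n .$$

**Corollary 9.** *In the setting of Theorem 7, the forecasts $q_t'=(1-\frac1T)q_t+\frac1T\mathcal N(0,2)$ satisfy*
$$\mathbb E\sum_{t=1}^T\log\frac{p_t(y_t)}{q'_t(y_t)}\le3L\big(\sqrt{T\mathcal R_T}+1\big).$$

### 6.2 A Growing Number of Components

For Gaussian covariates, the running time can be polynomial in $K$ as well (Cao et al., 2026). This is unlikely to extend even to the uniform distribution on the cube.

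**Proposition 10.** *Let $K=2^k$ and $\sigma=1/(10\sqrt{kd})$, and let $\mathcal D$ be uniform on $\{\pm d^{-1/2}\}^d$. Suppose a batch learner for this setting returns a conditional sampler with expected squared total variation error at most $\varepsilon^2$. Then $k$-sparse parities on $d$ uniform bits, with labels flipped independently with probability $1/4$, can be learned to expected error $26\varepsilon^2$. The reduction uses one call to the learner and $O(\log(2/\varepsilon))$ calls to the sampler per prediction.*

The best known algorithms for this problem take time $d^{\Omega(k)}$ (Valiant, 2015). If that is optimal, the exponent of $d$ for mixtures must be $\Omega(\log K)$. We do not close the gap between this and our exponent $2^{O(K)}$. We also leave open components with unequal variances, and whether the factors of $\log(1/\sigma_0)$ can be removed from Corollary 8.

## Appendix A: Proofs from Sections 2 and 3

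We repeatedly use the equivalence of all norms on the space of univariate polynomials of degree at most $2D$.

### A.1 Proof of Lemma 1

We have $\|\theta_j^\star\|\le\mathbb E(1+\zeta^2)^{j/2}$ and $\|\bar x^{\otimes j}\|\le2^{j/2}$. This gives the first claim, and with it the upper bound in the second.

For the lower bound, let $h(y)=\langle c,v(y)\rangle$, fix $|\mu|\le1$, and put $g(z)=h(\mu+\sigma z)$. Expanding $h(y)=g((y-\mu)/\sigma)$ shows that $\|c\|$ is at most $(2/\sigma)^D$ times the $\ell_1$ norm of the coefficients of $g$. Hence $\sigma^{2D}\|c\|^2\lesssim\mathbb E\,g(\zeta)^2$. Averaging over the components gives $\sigma^{2D}\|c\|^2\lesssim c^\top H(p)c$.

For the third claim, let $\kappa(y)=v(y)^\top H(p)^{-1}v(y)$, a nonnegative polynomial of degree at most $2D$. Write $\mathbb E_i$ for expectation under component $i$. Since $\sum_iw_i\mathbb E_i\kappa=r$, we have $\mathbb E_i\kappa\le r/\tau$ whenever $w_i>0$. Equivalence of the Gaussian $L^1$ and $L^2$ norms gives
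$$\mathbb E_p\kappa^2\lesssim\sum_iw_i(\mathbb E_i\kappa)^2\le r^2/\tau.\qquad∎$$

### A.2 Proof of Lemma 2

We first construct the interpolating polynomial.

**Lemma 11.** *Let $\mathcal Z\subset\mathbb R$ have at most $n$ points, and let $f$ be smooth with $|f^{(j)}|\le1$ on $\mathbb R$ for $0\le j<n$. There is a polynomial $h$ of degree at most $2^{n-1}$ such that $h=f$ on $\mathcal Z$, and $|h(y)|\le C_n$ whenever $\operatorname{dist}(y,\mathcal Z)\le1$. The constant $C_n$ depends only on $n$.*

*Proof.* All constants $C$ below depend only on $n$. Split $\mathcal Z$ into clusters by cutting every gap of length greater than one. Fix a cluster $U$ with $u$ points and a point $c\in U$. The convex hull $I$ of $U$ has length at most $n$. List $\mathcal Z\setminus U$ as $z_1,\dots,z_m$, ordered so that the distances $\rho_j=|z_j-c|>1$ are nondecreasing. Define
$$n_j=u2^{j-1},\qquad E(y)=\prod_{j=1}^m\Big(\frac{y-z_j}{c-z_j}\Big)^{n_j}.$$
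The multiplicities satisfy $n_j=u+\sum_{l<j}n_l$.

For $y\in I$, we have $|y-z_j|>1$ and $\rho_j\le(n+1)|y-z_j|$. So each function $(c-z_j)/(y-z_j)$, along with its first $n$ derivatives, is bounded by $C$ on $I$. By the product rule, $f/E$ and its first $u-1$ derivatives are bounded by $C$ on $I$.

Let $P$ be the polynomial of degree less than $u$ that interpolates $f/E$ on $U$. Its coefficients in Newton's form are divided differences, and these are bounded by the derivatives just controlled. Therefore
$$|P(y)|\le C(1+|y-c|)^{u}\qquad\text{for all }y\in\mathbb R.$$
The polynomial $h_U=PE$ equals $f$ on $U$ and vanishes on $\mathcal Z\setminus U$. Its degree is less than $u2^m\le u2^{n-u}\le2^{n-1}$.

It remains to bound $h_U$ near $\mathcal Z$. For every $y$ and $l$,
$$\frac{|y-z_l|}{\rho_l}\le1+\frac{|y-c|}{\rho_l}.$$
If $\operatorname{dist}(y,U)\le1$, then $|y-c|\le n+1$, and so $|h_U(y)|\le C$. Suppose instead that $|y-z_j|\le1$. Then $|y-c|\le2\rho_j$. The ratio $|y-z_l|/\rho_l$ is at most $3\rho_j$ for $l<j$, at most $1/\rho_j$ for $l=j$, and at most $3$ for $l>j$. Hence
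$$|h_U(y)|\le C\rho_j^{\,u+\sum_{l<j}n_l-n_j}=C.$$
The sum $h=\sum_Uh_U$ has the required properties. ∎

*Proof of Lemma 2.* By duality,
$$\|m(p)-m(q)\|_{H(p)^{-1}}=\sup_{g\ne0,\ \deg g\le D}\frac{|\mathbb E_pg-\mathbb E_qg|}{(\mathbb E_pg^2)^{1/2}}.\tag{A.1}$$
Both this quantity and total variation are invariant under rescaling $y$, so assume the variance is one. Let $\mu_p$ and $\mu_q$ be the mixing measures, and let $\mathcal Z$ be the union of their supports. Put $G=\{p>q\}$ and $f(z)=\mathbb P(z+\zeta\in G)$. Then
$$\mathrm{TV}(p,q)=\int f\,d(\mu_p-\mu_q).$$
Also $|f^{(j)}|\le\|\varphi^{(j)}\|_{L^1}$, where $\varphi$ is the standard Gaussian density. Apply Lemma 11, with $n=2K$, to a constant multiple of $f$. We obtain $h$ of degree at most $D$ that equals $f$ on $\mathcal Z$ and satisfies $|h|\lesssim1$ within distance one of $\mathcal Z$.

Define $g=\sum_{j\ge0}\frac{(-1/2)^j}{j!}h^{(2j)}$. This finite sum inverts Gaussian smoothing on polynomials, so $\mathbb E\,g(z+\zeta)=h(z)$ for all $z$. Consequently $\mathbb E_pg-\mathbb E_qg=\mathrm{TV}(p,q)$.

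The map $h\mapsto g$ is linear and commutes with translations. Equivalence of norms therefore gives, for each $z\in\mathcal Z$,
$$\mathbb E\,g(z+\zeta)^2\lesssim\sup_{|y-z|\le1}h(y)^2\lesssim1.$$
Thus $\mathbb E_pg^2\lesssim1$, and (A.1) concludes the proof. ∎

### A.3 Proof of Lemma 3

Let $G_t=X_tV_t^{-1}X_t^\top$ and $\Delta_t=\log\det V_{t+1}-\log\det V_t$. Then
$$\Delta_t=\log\det(I+G_t)\ge\log(1+\gamma_t)\ge\tfrac12\min(1,\gamma_t).$$
Since $\|V_{T+1}\|_{\rm op}\le1+Tb^2/\lambda^2$, we have $\sum_t\Delta_t\le\Gamma$. This proves the first claim.

Set $\xi_t=Z_t-X_t\theta^\star$ and
$$B_t=V_t(\hat\theta_t-\theta^\star)=-\theta^\star+\sum_{s<t}X_s^\top\xi_s.$$
Let $\Phi_t=\|\hat\theta_t-\theta^\star\|^2_{V_t}=\|B_t\|^2_{V_t^{-1}}$. Because $\xi_t$ is conditionally centered,
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]=\|B_t\|^2_{V_{t+1}^{-1}}+\mathbb E\big[\|X_t^\top\xi_t\|^2_{V_{t+1}^{-1}}\mid\mathcal F_t\big].$$
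By the Woodbury identity, the first term equals $\Phi_t-\|X_t(\hat\theta_t-\theta^\star)\|^2_{(I+G_t)^{-1}}$. The same identity gives $X_tV_{t+1}^{-1}X_t^\top=G_t(I+G_t)^{-1}$. This matrix has operator norm at most $\gamma_t/(1+\gamma_t)\le\Delta_t$. Hence
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le \Phi_t-\frac{\|X_t(\hat\theta_t-\theta^\star)\|^2}{1+\gamma_t}+\nu\Delta_t.\tag{A.2}$$

It follows that $\Phi_t+\nu(\Gamma-\log\det V_t)$ is a nonnegative supermartingale that dominates $\Phi_t$ and starts at no more than $b^2+\nu\Gamma$. By Ville's inequality (Ville, 1939), it ever reaches twice this value with probability at most $1/2$. This is the second claim.

Summing (A.2) shows that the rounds with $\gamma_t\le1$ contribute at most $2(b^2+\nu\Gamma)$ to the expectation in the third claim. By the first claim, there are at most $2\Gamma$ other rounds. ∎

## Appendix B: Proofs from Section 4

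### B.1 Proof of Proposition 4

Initially $\|\hat\theta-\theta^\star\|_V\le b\le\beta$. Since the algorithm is not consulted after failure, $\|\hat\theta-\theta^\star\|_V\le\beta$ at the start of every consulted round. Fix such a round and write $H=H(p_t)$.

**The envelope is valid.** We show that $H\preceq A$ throughout the loop. This holds at the start by Lemma 1. Suppose it holds for the current $A$ and Step 1 does not abstain. Then
$$\|X(\hat\theta-\theta^\star)\|_F\le\beta\operatorname{tr}(XV^{-1}X^\top)^{1/2}\le\eta,$$
so $-\eta A\preceq H_{\hat\theta}(x_t)-H\preceq\eta A$. Therefore
$$H\preceq A'\preceq H+2\eta A\preceq(1+2\eta)A.\tag{B.1}$$
If Step 2 predicts, then (B.1) gives
$$H\succeq A'-2\eta A\succeq A/4.\tag{B.2}$$
Otherwise, the eigenvalues of $A^{-1/2}A'A^{-1/2}$ lie in $(0,1+2\eta]$ and one of them is below $1/2$. So
$$\frac{\det A'}{\det A}\le\tfrac12(1+2\eta)^r\le\tfrac12e^{1/4}<\tfrac23.$$
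Also $A'\succeq H\succeq\lambda I$. Thus Step 3 does not abstain, and its new matrix is again an envelope.

**The coarse regression.** Apply Lemma 3, using the pair $(0,0)$ in rounds without a coarse update. The final $A$ of a round is $\mathcal F_t$-measurable, so the response $Z_t$ has conditional mean $X_t\theta^\star$. Since $A\succeq\lambda I$, Lemma 1 gives $\|X_t\|_{\rm op}\le b/\lambda$. Since $A\succeq H$,
$$\|Z_t\|_F=v(y_t)^\top A^{-1}v(y_t)\le v(y_t)^\top H^{-1}v(y_t).$$
By Lemma 1 we may take $\nu=b/\tau$. The second part of Lemma 3 now bounds the failure probability by $1/2$. Each abstention has $\gamma_t>\eta^2/\beta^2$, and $\eta\le\beta$. By the first part, there are at most $2\Gamma\beta^2/\eta^2\lesssim\Gamma^2/\tau$ abstentions.

**The fine regression.** Its maps have norm at most $b/\sqrt\lambda\le b/\lambda$. Its responses are conditionally unbiased, with second moment $\operatorname{tr}(A^{-1}H)\le r$. In a round with a prediction, let $\delta_t=\|m_{\tilde\theta}(x_t)-m(p_t)\|_{A^{-1}}$. The third part of Lemma 3 gives $\mathbb E\sum_t\min(1,\delta_t^2)\lesssim\Gamma$.

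The density $p_t$ is feasible for $\mathrm{Fit}_\sigma$, so $\|m(q_t)-m(p_t)\|_{A^{-1}}\le2\delta_t+1/T$. By (B.2), $H^{-1}\preceq4A^{-1}$. Lemma 2 and the bound $\mathrm{TV}\le1$ give
$$\mathrm{TV}(p_t,q_t)^2\lesssim\min(1,\delta_t^2)+T^{-2}.$$
Summing, and recalling that $\Gamma\lesssim NL$, completes the proof. ∎

### B.2 Implementation of Fit

Parametrize the weights by stick-breaking. The candidate mixtures then correspond to points of the box $[-1,1]^K\times[0,1]^{K-1}$. The squared objective is a fixed polynomial in these parameters, in $s$, and in the entries of $A^{-1}$ and $\hat m$.

The statement that a given closed sub-box contains a global minimizer is thus a first-order formula over the reals that depends only on $K$. By quantifier elimination (Tarski, 1951), it is equivalent to a fixed Boolean combination of polynomial inequalities in $A^{-1}$, $\hat m$, $s$ and the corners of the sub-box. It can therefore be tested in a constant number of operations.

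The objective $\|m(q)-\hat m\|_{A^{-1}}$ has Lipschitz constant $\lesssim\lambda^{-1/2}$ on the box. Bisecting the coordinates in turn, always keeping a half that contains a minimizer, reaches accuracy $1/T$ after $\lesssim L$ tests.

### B.3 Proof of Proposition 5

Let $J=\lfloor\log_{100}(1/(\sigma\sqrt d))\rfloor$, and draw the slope as $\alpha/\sqrt d$ with $\alpha$ uniform on $[0,1]^d$. For each coordinate $i$ and for $j=1,\dots,J$ in order, present $100^j\sigma\sqrt d$ times the $i$th basis vector, stopping if $T$ rounds are reached. The response in round $(i,j)$ has mean $100^j\sigma\alpha_i$.

Fix this round, and compare $\alpha$ with the vector $\alpha'$ obtained by adding $3\cdot100^{-j}$ to $\alpha_i$. The two current means differ by $3\sigma$, so the two laws of the response are at total variation distance at least $0.86$. The laws of the histories have Kullback–Leibler divergence $\frac92\sum_{l<j}100^{2(l-j)}$. By Pinsker's inequality, they are at distance at most $0.02$.

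By the triangle inequality, the learner's expected total variation errors under $\alpha$ and $\alpha'$ sum to at least $0.84$. Integrate over $\alpha_i\in[0,0.97]$ and the other coordinates. The error averaged over the prior is at least $1/3$, and so the squared error is at least $1/9$ on average. Summing over rounds and fixing a worst slope gives the result. ∎

## Appendix C: Proofs from Section 5

### C.1 Proof of Lemma 6

For experts $e,f$ and a round $t$, let $G=\{q_t^e>q_t^f\}$ and define
$$\delta_t^{ef}=q_t^e(G)-q_t^f(G)=\mathrm{TV}(q_t^e,q_t^f),\qquad \ell_t^{ef}=\delta_t^{ef}\Big(\frac{q_t^e(G)+q_t^f(G)}2-\mathbf 1\{y_t\in G\}\Big).$$
The learner computes $\hat\ell_t^{ef}\in[-1,1]$ by the same formula, estimating each probability from $O(T^2\log(2MT))$ draws. By Hoeffding's inequality, with probability at least $1-1/T$ all these scores are within $1/T$ of their exact values.

**The learner.** Set $u=1+\log(2M^2T^3)$. The learner works in phases, each of which begins with all experts alive. In each round it follows a uniformly random living expert. After the round, it removes each living $e$ such that $\sum_{t\in I}\hat\ell_t^{ef}>u+2$ for some expert $f$, living or not, and some interval $I$ within the current phase. When no expert is left, a new phase begins.

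**Concentration.** Write $\varepsilon_t^e=\mathrm{TV}(p_t,q_t^e)$, and abbreviate $\delta_t=\delta_t^{ef}$. The conditional mean of $\ell_t^{ef}$ is at least $\delta_t(\delta_t/2-\varepsilon_t^f)$ and at most $\delta_t(\varepsilon_t^e-\delta_t/2)$. Its centered part $\xi_t$ lies in an interval of length $\delta_t$. Hoeffding's lemma shows that $\exp(\pm\xi_t-\delta_t^2/8)$ has conditional mean at most one.

Apply Markov's inequality and take a union bound over signs, pairs and intervals. With probability at least $1-1/T$,
$$\Big|\sum_{t\in I}\xi_t\Big|\le\frac18\sum_{t\in I}\delta_t^2+u-1\qquad\text{for all }e,f,I.$$
We use the inequalities $\delta\varepsilon-\frac38\delta^2\le\frac23\varepsilon^2$ and $\delta\varepsilon\le\frac14\delta^2+\varepsilon^2$. With probability at least $1-2/T$, for all $e,f,I$,
$$\frac18\sum_{t\in I}(\delta_t^{ef})^2-\sum_{t\in I}(\varepsilon_t^f)^2-u\;\le\;\sum_{t\in I}\hat\ell_t^{ef}\;\le\;\frac23\sum_{t\in I}(\varepsilon_t^e)^2+u.\tag{C.1}$$
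The complementary event contributes at most $2$ to the expected regret. From now on assume (C.1).

**Counting blocks.** Cut each constant stretch of $e_1,\dots,e_T$ whenever the squared error accumulated since the previous cut reaches one. This yields $J\le S+R$ *segments*. Each has a reference expert whose total squared error on it is at most $2$.

By the upper bound in (C.1), the reference expert cannot be removed on account of an interval inside its segment. No completed phase is therefore contained in a single segment. So there are at most $J$ phases, and at most $2J$ nonempty intersections of a phase with a segment. We call these intersections *blocks*.

**The cost of a block.** Fix a block with reference expert $f$. Any expert $e$ is alive on an initial interval $I$ of the block, possibly empty. It was not removed before the last round of $I$, so $\sum_I\hat\ell_t^{ef}\le u+3$. The lower bound in (C.1) gives $\sum_I(\delta_t^{ef})^2\le16u+40$. By the triangle inequality,
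$$\sum_{t\in I}(\varepsilon_t^e)^2\le32u+84.$$

Rank the experts in decreasing order of how long they survive in this phase. While the expert of rank $j$ is alive, at least $j$ experts are alive, so it is followed with probability at most $1/j$. The sum over the block of the average squared error of the living experts is thus at most $(32u+84)(1+\log M)$. Summing over blocks and taking expectations proves the lemma. ∎

### C.2 Proof of Theorem 7

There are $M\lesssim T^2L\,(TL)^K$ experts, each costing $\mathrm{poly}(N,L)$ per round. This gives the running time, and shows that $1+\log(MT)\lesssim L$.

**Rounding the noise level.** Let $s$ be the smallest grid value that is at least $\sigma$. The density of $\mathcal N(0,s^2)$ is at least $\sigma/s$ times that of $\mathcal N(0,\sigma^2)$. The two are therefore within $1-\sigma/s\le T^{-2}$ in total variation. Keeping the adversary's strategy fixed, replacing $\sigma$ by $s$ changes the law of the whole interaction by at most $1/T$. It changes each term of the regret by at most $2T^{-2}$. The expected regret changes by at most $3$, so we may assume that $\sigma$ lies on the grid.

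**The levels.** Order the weights so that $w_1\ge\dots\ge w_K$, and let $k\ge1$ be the number that are at least $1/(KT)$. For $j\le k$, choose a power of two $\tau_j\in[w_j/2,w_j]$. Let $p^{(j)}_t$ be the normalized mixture of the first $j$ components. For $0\le j\le k$, let $\omega_j=\sum_{i>j}w_i$. All weights of $p_t^{(j)}$ are at least $\tau_j$, and $\mathrm{TV}(p_t,p_t^{(j)})\le\omega_j$. Failure of level $j$ is defined relative to the lifted parameter of $p^{(j)}$. Let $i_t$ be the component that generates $y_t$.

**An ideal cascade.** For the analysis only, run a cascade with parameters $\sigma,\tau_1,\dots,\tau_k$ on the observed data, starting all levels in round one. If level $j$ is consulted in round $t$, and either $i_t>j$ or the level fails, restart levels $1,\dots,j$ before round $t+1$. A *run* of a level is a maximal interval of rounds without a restart of that level.

Fix a round, and let $t_j$ be the start of the current run of level $j$. Then $t_k\le\dots\le t_1$. From time $t_j$ onward, the rounds in which level $j$ is consulted are determined by the current runs of the higher levels. Downward induction on $j$ shows that the ideal cascade is in the same state as the expert indexed by $(\sigma,k,\tau_{1:k},t_{1:k})$.

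The ideal cascade thus follows a sequence of experts. Let $n_j$ be the number of runs of level $j$, with $n_{k+1}=1$. Every restart includes level one, so this sequence has $S\le n_1$ constant stretches.

**Applying Proposition 4 to a run.** Define $y_t^{(j)}=y_t$ if $i_t\le j$, and otherwise let $y_t^{(j)}$ be a fresh draw from $p_t^{(j)}$. Let $\mathcal F_t$ contain $x_t$ and the entire past, including the indices and these auxiliary draws. Given $\mathcal F_t$, the response $y_t^{(j)}$ has law $p_t^{(j)}$.

A run of level $j$ receives $y_t^{(j)}$ in every consulted round except possibly the last, and the last response affects none of its predictions or abstentions. Hence Proposition 4 applies conditionally on the start of each run. A run abstains at most $Q/\tau_j$ times. It has conditional expected squared error at most $Q$ relative to $p^{(j)}$. With conditional probability at most $1/2$, it fails in a round with $i_t\le j$.

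**Counting restarts.** Let $c_j$ be the number of rounds in which level $j$ is consulted, and let $c_0$ be the number in which all levels abstain. For $0\le j<k$,
$$c_j\le n_{j+1}Q/\tau_{j+1}\qquad\text{and}\qquad\omega_j\le Kw_{j+1}\le2K\tau_{j+1}.$$
Also $c_k=T$ and $\omega_k\le1/T$. In all cases,
$$\omega_j\,\mathbb Ec_j\le2KQ\,\mathbb En_{j+1}\qquad(0\le j\le k).\tag{C.2}$$

The decision to consult a level is made before $i_t$ is drawn. The expected number of consulted rounds with $i_t>j$ is therefore $\omega_j\mathbb Ec_j$. Each run of level $j$ either begins together with a run of level $j+1$, or follows such a round, or follows a failure with $i_t\le j$. Hence
$$\mathbb En_j\le\mathbb En_{j+1}+\omega_j\mathbb Ec_j+\tfrac12\mathbb En_j.$$
Since $n_j\le T$, we may rearrange. With (C.2), this gives $\mathbb En_j\le6KQ\,\mathbb En_{j+1}$. So $\mathbb En_j\le(6KQ)^K$ for every $j$.

**The error of the ideal cascade.** If level $j$ predicts $q$ in round $t$, then
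$$\mathrm{TV}(p_t,q)^2\le2\,\mathrm{TV}(p_t^{(j)},q)^2+2\omega_j^2.$$
If all levels abstain, the error is at most $1=\omega_0$. Using $\omega_j^2\le\omega_j$ and (C.2), the total squared error $R$ satisfies
$$\mathbb ER\le2Q\sum_{j=1}^k\mathbb En_j+2\sum_{j=0}^k\omega_j\mathbb Ec_j\lesssim Q^{K+1}.$$
Lemma 6 now gives
$$\mathbb E\,\mathrm{Reg}_T\lesssim L^2Q^{K+1}\lesssim N^{2K+2}L^{2K+4}.$$
The bound $N\le2(d+1)^{4^K}$ finishes the proof. ∎

## Appendix D: Proofs from Section 6

### D.1 Proof of Corollary 8

Choose $t$ uniformly from $[n]$, and run Algorithm 2 with horizon $n$ on the first $t-1$ examples. Choose a uniformly random living expert. Let $q(\cdot\mid x)$ be the mixture that it would announce if $x_t=x$. The covariate $x_t$ has law $\mathcal D$ and is independent of this map. The expected squared error of $q$ is therefore $\mathbb E\,\mathrm{Reg}_n/n$. ∎

### D.2 Proof of Corollary 9

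For $|\mu|\le1$ and $\sigma\le1$, the density of $\mathcal N(\mu,\sigma^2)$ is at most $3/\sigma$ times that of $\mathcal N(0,2)$. So $p_t/q_t'\le\rho$, where $\rho=3T/\sigma_0$. For $0\le z\le\rho$, we have $z\log z\le(1+\log\rho)(z-1)_+$. Substituting $z=p_t/q_t'$ and integrating against $q_t'$ gives
$$\mathrm{KL}(p_t\,\|\,q_t')\le(1+\log\rho)\,\mathrm{TV}(p_t,q'_t)\le3L\big(\mathrm{TV}(p_t,q_t)+1/T\big).$$
Sum over $t$, take expectations, and apply the Cauchy–Schwarz inequality. ∎

### D.3 Proof of Proposition 10

Let $(z,\ell)$ be a noisy parity example. Here $z$ is uniform on $\{\pm1\}^d$, $\chi(z)=\prod_{j=1}^kz_{i_j}$ for unknown distinct indices $i_j$, and $\ell=\xi\chi(z)$ for an independent sign $\xi$ with mean $1/2$. Draw $\rho\in\{\pm1\}^k$ uniformly subject to $\prod_j\rho_j=\ell$, and output
$$x=z/\sqrt d,\qquad y=\frac1{\sqrt{kd}}\sum_j\rho_j+\sigma\zeta.$$
The signs $c_j=\rho_jz_{i_j}$ are uniform subject to $\prod_jc_j=\xi$, and so are independent of $z$. Let $a_c$ be the unit vector with entries $c_j/\sqrt k$ in positions $i_j$ and zeros elsewhere. Then $y=\langle a_c,x\rangle+\sigma\zeta$. Thus $(x,y)$ follows a mixture of $2^k$ linear regressions.

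Rounding $y\sqrt{kd}$ to the nearest integer congruent to $k$ modulo two recovers $\sum_j\rho_j$, and hence $\ell$, unless $|\zeta|\ge10$. Let $G$ be the set of responses decoded as $\ell=1$. Then $p(G\mid x)$ is within $0.01$ of $\frac12+\frac14\chi(z)$.

Run the learner on the transformed examples to obtain $q$. By Markov's inequality, its total variation error at a fresh $x$ exceeds $1/5$ with probability at most $25\varepsilon^2$. Otherwise, $q(G\mid x)-\frac12$ has sign $\chi(z)$ and magnitude at least $0.04$. A majority vote over $O(\log(2/\varepsilon))$ decoded draws from $q(\cdot\mid x)$ then returns $\chi(z)$, except with probability $\varepsilon^2$. ∎
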